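# Exact Learning of Description Logic Ontologies with Auxiliary Concept Names

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konev, Lutz, Ozaki and Wolter proved that ontologies in the description logic $\mathcal{EL}$ cannot be learned with polynomially many membership and equivalence queries of polynomial size. We determine what happens when the learner may put concept names of its own into a hypothesis, which is then judged by its consequences in the given vocabulary. There are three main results: (1) all $\mathcal{EL}$ ontologies, also with role inclusions, become polynomial query learnable, and so do the ontologies of a language with inverse roles that underlies OWL 2 RL; (2) ontologies in $\mathcal{ELI}$ are not polynomial query learnable, whichever auxiliary symbols are used; and (3) if one-way functions exist, the result for $\mathcal{EL}$ cannot be improved to polynomial time. In (1), the auxiliary names are needed only in the queries, and the ontology finally returned is free of them.

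## 1. Introduction

An ontology fixes the terms of an application domain and states how they are related. Many ontologies are written in description logics (DLs), and the web ontology language OWL 2 singles out three profiles with tractable reasoning. OWL 2 QL builds on DL-Lite, OWL 2 RL on a fragment of Datalog, and OWL 2 EL on the logic $\mathcal{EL}$, which is used for large medical terminologies.

Konev et al. (2018) asked how much communication with a domain expert is needed to construct an ontology. They modelled the dialogue in the framework of exact learning (Angluin, 1988). The engineer knows the vocabulary $\Sigma$ of a target ontology and may ask two kinds of question:

1. a *membership query* asks whether the target entails a given inclusion;
2. an *equivalence query* submits a hypothesis, which the expert accepts or refutes by a counterexample.

A language is *polynomial query learnable* if polynomially many queries of polynomial size suffice. Konev et al. proved this for versions of DL-Lite and for two fragments of $\mathcal{EL}$. They also proved that it fails for $\mathcal{EL}$ itself.

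All targets in their lower bound entail the $2^n$ inclusions $C_1\sqcap\dots\sqcap C_n\sqsubseteq A$ with $C_i\in\{A_i,B_i\}$, and the learner has no short and safe way of saying so. An engineer would introduce names $Y_i$ and write
$$A_i\sqsubseteq Y_i,\qquad B_i\sqsubseteq Y_i,\qquad Y_1\sqcap\dots\sqcap Y_n\sqsubseteq A .$$
The lower bound thus leaves open whether $\mathcal{EL}$ ontologies are hard to obtain from an expert, or only hard to obtain without inventing names.

We answer this question by making one change to the protocol. A hypothesis may contain *auxiliary* concept names, and it is accepted if it has the same consequences over $\Sigma$ as the target. Hypotheses remain ontologies of the target language. Membership queries and counterexamples remain inclusions over $\Sigma$, and counterexamples are chosen adversarially. We consider:

- (a) $\mathcal{ELH}$, which is $\mathcal{EL}$ with role inclusions and forms a core of OWL 2 EL;
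- (b) $\mathcal{ELI}_{\sf lhs}$, which has inverse roles but only concept names on right-hand sides, and forms a core of OWL 2 RL;
- (c) $\mathcal{ELI}$ and $\mathcal{ELIH}$, which admit inverse roles everywhere. The latter contains (a), (b) and the DL-Lite languages of Konev et al.

Section 2 contains preliminaries. Section 3 treats $\mathcal{ELI}_{\sf lhs}$, where the classical idea of a majority vote among candidate targets suffices. Section 4 proves our main positive result: $\mathcal{ELH}$ is polynomial query learnable with auxiliary names. No restriction is placed on cycles, depth or the form of inclusions, and the target may even use symbols that the expert never discloses. Here a majority vote can require an exponentially large ontology, and a different construction is needed.

Section 5 shows that auxiliary names do not make every Horn DL learnable: we prove an unconditional lower bound for $\mathcal{ELI}$ and $\mathcal{ELIH}$. It rests on graphs that have almost proper colourings with few colours but no proper ones, which we construct by the polynomial method. We also show that, if one-way functions exist, polynomial query and polynomial time learnability differ for $\mathcal{EL}$. Figure 1 gives an overview. Related work is discussed in Section 6.

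| Target language | Konev et al. (2018) | With auxiliary names |
|---|---|---|
| DL-Lite$^\exists_{\mathcal R,\sf horn}$ (OWL 2 QL) | yes | yes, by their result |
| $\mathcal{ELI}_{\sf lhs}$ (OWL 2 RL) | posed as a question | **yes** (Theorem 3) |
| $\mathcal{EL}$, $\mathcal{ELH}$ (OWL 2 EL) | no, already for $\mathcal{EL}$ | **yes** (Theorem 10) |
| $\mathcal{ELI}$, $\mathcal{ELIH}$ | not treated | **no** (Theorem 17) |

*Figure 1: Polynomial query learnability.*

## 2. Preliminaries

### 2.1 Description Logics

A *role* is a role name $r$ or its inverse $r^-$. *Concepts* are built from $\top$ and concept names by $C\sqcap D$ and $\exists r.C$, where $r$ is a role. An *$\mathcal{EL}$ concept* has no inverse roles. The empty conjunction is $\top$.

An *$\mathcal{ELIH}$ TBox* is a finite set of concept inclusions (CIs) $C\sqsubseteq D$ and role inclusions (RIs) $r\sqsubseteq s$. It is in $\mathcal{ELI}$ if it has no RIs, in $\mathcal{ELH}$ if it has no inverse roles, and in $\mathcal{EL}$ if it has neither. It is in $\mathcal{ELI}_{\sf lhs}$ if it is in $\mathcal{ELI}$ and every right-hand side is a concept name. Semantics and entailment are standard (Baader et al., 2017). Entailment in $\mathcal{ELH}$ is decidable in polynomial time, and the RIs entailed by a TBox depend only on its RIs. The *size* $|\cdot|$ of an expression is its length, each name counting as one symbol.

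Throughout, $\Sigma$ is a finite set of concept and role names. A $\Sigma$-concept uses no other names.

### 2.2 Trees and Canonical Models

We view a concept $C$ as a tree whose nodes carry sets of concept names and whose edges carry roles. We write $C_x$ for the subconcept at node $x$. An element satisfies $C$ if, and only if, some homomorphism from this tree maps the root to it.

The *canonical model* $\mathcal I_{C,\mathcal T}$ is obtained from the tree $C$ by closing the edges under the RIs of $\mathcal T$ and applying each CI once at every element that satisfies its left-hand side. An application attaches a fresh copy of the right-hand side. We name each new element by its parent and by the occurrence of the existential restriction that created it. With this naming, $\mathcal I_{C,\mathcal T}$ can only grow when labels are added to $C$. It is standard that $\mathcal I_{C,\mathcal T}$ is a model of $\mathcal T$ whose root satisfies $D$ if, and only if, $\mathcal T\models C\sqsubseteq D$.

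For an $\mathcal{ELH}$ TBox $\mathcal T$, let ${\sf sub}(\mathcal T)$ consist of $\top$, the concept names in $\Sigma$, and the subconcepts of $\mathcal T$. Write
$$C\Rightarrow_{\mathcal T}K\quad\text{if}\quad \mathcal T\models C\sqsubseteq E\text{ and }\mathcal T\models E\sqsubseteq K\text{ for some }E\in{\sf sub}(\mathcal T).$$
Take a fresh name $X_E$ for each $E\in{\sf sub}(\mathcal T)$. Let $\Pi_{\mathcal T}$ consist of the CIs

- $\top\sqsubseteq X_\top$, and $A\sqsubseteq X_A$ for $A\in\Sigma$;
- $X_{E_1}\sqcap X_{E_2}\sqsubseteq X_E$ whenever $\mathcal T\models E_1\sqcap E_2\sqsubseteq E$;
- $\exists r.X_{E_1}\sqsubseteq X_E$ whenever $r\in\Sigma$ and $\mathcal T\models\exists r.E_1\sqsubseteq E$.

The next lemma collects known facts (cf. Lutz and Wolter, 2010; Konev et al., 2012) in the form we need.

**Lemma 1.** *Let $\mathcal T$ be an $\mathcal{ELH}$ TBox, $C$ an $\mathcal{EL}$ $\Sigma$-concept, and let $K$ range over $\mathcal{EL}$ concepts.*

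- *(a) For $E\in{\sf sub}(\mathcal T)$, we have $\Pi_{\mathcal T}\models C\sqsubseteq X_E$ iff $\mathcal T\models C\sqsubseteq E$.*
- *(b) If $\mathcal T\models C\sqsubseteq\exists r.K$, then $C\Rightarrow_{\mathcal T}\exists r.K$, or the root of $C$ has an $s$-child $y$ with $\mathcal T\models s\sqsubseteq r$ and $\mathcal T\models C_y\sqsubseteq K$.*
- *(c) $\mathcal T$ has a model $\mathcal M_{\mathcal T}$ with domain ${\sf sub}(\mathcal T)$ in which $E$ satisfies $K$ iff $\mathcal T\models E\sqsubseteq K$.*

**Proof.** For a node $d$ of $C$, let $t(d)=\{E\in{\sf sub}(\mathcal T)\mid\Pi_{\mathcal T}\models C_d\sqsubseteq X_E\}$. For $d\in{\sf sub}(\mathcal T)$, put $C_d=d$ and $t(d)=\{E\in{\sf sub}(\mathcal T)\mid\mathcal T\models d\sqsubseteq E\}$. Substituting $E$ for $X_E$ turns $\Pi_{\mathcal T}$ into consequences of $\mathcal T$. So in both cases $\mathcal T\models C_d\sqsubseteq E$ for all $E\in t(d)$.

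Define $\mathcal I$ on the disjoint union of the nodes and ${\sf sub}(\mathcal T)$. Put $d\in A^{\mathcal I}$ iff $A\in t(d)$. Put $(d,e)\in r^{\mathcal I}$ iff, for some $s$ with $\mathcal T\models s\sqsubseteq r$, either $e$ is an $s$-child of $d$, or $e\in{\sf sub}(\mathcal T)$ and $\exists s.e\in t(d)$.

By induction on $E\in{\sf sub}(\mathcal T)$, we have $d\in E^{\mathcal I}$ iff $E\in t(d)$. The one step that is not immediate is that $d\in(\exists r.E)^{\mathcal I}$ implies $\exists r.E\in t(d)$. If the witness $e$ is a child of $d$, a CI of the third kind applies. Otherwise $\exists s.e\in t(d)$ and $\mathcal T\models\exists s.e\sqsubseteq\exists r.E$.

Hence $\mathcal I\models\mathcal T$, and $d\in C_d^{\mathcal I}$ for all $d$. Also $\mathcal T\models C_d\sqsubseteq\exists r.C_e$ whenever $(d,e)\in r^{\mathcal I}$. It follows by induction on $K$ that $d\in K^{\mathcal I}$ iff $\mathcal T\models C_d\sqsubseteq K$. This gives (a). For (b), inspect the witnessing successor of the root. For (c), restrict $\mathcal I$ to ${\sf sub}(\mathcal T)$, which is closed under successors. ∎

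### 2.3 Exact Learning

Fix one of the languages above. The learner is given $\Sigma$, and the oracle holds a target TBox $\mathcal T$. An *example* is an inclusion of the language over $\Sigma$. A membership query asks whether $\mathcal T$ entails an example. An equivalence query submits a TBox $\mathcal H$ of the language, which may contain concept names outside $\Sigma$. The oracle accepts if $\mathcal H$ and $\mathcal T$ entail the same examples. Otherwise it returns an example entailed only by $\mathcal T$ (a *positive* counterexample) or only by $\mathcal H$ (a *negative* one). A learning algorithm is deterministic and must halt with a TBox that the oracle would accept.

The language is *polynomial query learnable with auxiliary names* if, for some learning algorithm, the total size of the queries is at all times bounded by a polynomial in $|\mathcal T|+|\Sigma|$ and the size of the largest counterexample received so far. Every query has size at least one. *Polynomial time learnability* bounds the running time in the same way. These are the bounds used by Konev et al.

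Symbols of $\mathcal T$ outside $\Sigma$ are called *private*. Konev et al. assume that there are none. Our upper bounds allow private symbols, and our lower bounds hold without them.

## 3. Learning $\mathcal{ELI}_{\sf lhs}$ TBoxes

We first describe a scheme shared by both of our algorithms. It follows the sampled majority vote of Bshouty et al. (1996).

Let $n\ge|\Sigma|+5$. A *candidate* is a TBox of the target language of size at most $n-|\Sigma|-1$ whose private symbols come from a fixed list of $n$ concept names and $n$ role names. There are at most $2^{n^2}$ candidates. A candidate is *alive* if all responses of the oracle so far would be legitimate with that candidate as the target.

The learner starts with $n=|\Sigma|+5$, and it restarts with $n$ doubled as soon as no candidate is alive. There is no restart once $n>|\mathcal T|+|\Sigma|$. As long as a candidate is alive, the run is a possible run for that candidate. It therefore suffices to bound runs in which the target is a candidate, and we consider only those.

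**Lemma 2.** *Give the candidates non-negative weights, not all zero, and let $\mathcal F$ be a family of at most $2^b$ sets of candidates. There is a list of $m=8b+1$ candidates of positive weight such that every set in $\mathcal F$ containing more than half of the entries has at least a quarter of the total weight.*

**Proof.** Draw the entries independently in proportion to weight. By Hoeffding's inequality, a set with less than a quarter of the weight contains more than half of them with probability at most $e^{-m/8}$. Finally, $2^be^{-m/8}<1$. ∎

We call such a list a *committee*. In each *round*, the learner chooses a committee, builds a hypothesis from it, and analyses the counterexample by membership queries. The *record* of the round consists of the counterexample, its sign, and the membership queries with their answers. The record determines a set of candidates that are *hit* in the round.

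The learner keeps a bound $L$, initially $1$. Whenever a counterexample is larger than $L$, it sets $L$ to twice the size of that counterexample. In both algorithms, a counterexample of size at most $L$ yields a record that can be encoded in $b$ bits. Here $b$ is polynomial in $n$, $L$ and the number of the round, and it does not depend on the committee.

If $L<2^{n^2}$, we apply Lemma 2 to the sets determined by all such records. Otherwise we apply it to all sets of candidates, of which there are at most $2^L$. A round is *regular* if, for the value of $L$ at its start, the counterexample has size at most $L$ or $L\ge2^{n^2}$. At most $n^2$ rounds are irregular, and we have:

> (∗) If more than half of the committee is hit in a regular round, then the candidates that are hit carry at least a quarter of the weight.

For odd $m$, let ${\sf Maj}(Y_1,\dots,Y_m)\sqsubseteq C$ abbreviate the following CIs, where the $Z_{i,j}$ are fresh and $0\le j<i\le m$:
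$$\top\sqsubseteq Z_{0,0},\qquad Z_{i-1,j}\sqsubseteq Z_{i,j},\qquad Z_{i-1,j}\sqcap Y_i\sqsubseteq Z_{i,j+1},\qquad Z_{m,(m+1)/2}\sqsubseteq C .$$
They say that $C$ holds wherever more than half of the $Y_i$ do.

**Theorem 3.** *$\mathcal{ELI}_{\sf lhs}$ TBoxes are polynomial query learnable with auxiliary names.*

**Proof.** Alive candidates have weight $1$ and the others have weight $0$. A candidate is hit if it dies. Let $\mathcal T_1,\dots,\mathcal T_m$ be the committee. CIs with private roles never apply, and we omit them. The hypothesis $\mathcal H$ contains a copy of each $\mathcal T_i$ in which every concept name $A$ is renamed to a fresh $A^i$. For $A\in\Sigma$, it also contains all $A\sqsubseteq A^i$ and ${\sf Maj}(A^1,\dots,A^m)\sqsubseteq A$.

Let $C\sqsubseteq A$ be the counterexample. If it is positive, then fewer than half of the $\mathcal T_i$ entail it, since otherwise $\mathcal H$ would. The other members die.

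If it is negative, list the facts $A_1(x_1),\dots,A_k(x_k)$ over $\Sigma$ that $\mathcal H$ adds to the tree $C$, in order of derivation. Then $k\le|C||\Sigma|$. Let $C^j$ be the tree $C$ with the first $j-1$ facts added, read as a concept with root $x_j$. More than half of the $\mathcal T_i$ entail $C^j\sqsubseteq A_j$. The learner asks all these CIs. If $\mathcal T$ entailed all of them, it would entail $C\sqsubseteq A$. So one is rejected, and more than half of the committee dies.

By (∗), there are $O(n^2)$ rounds. In each, the queries have total size polynomial in $n$ and $L$. ∎

## 4. Learning $\mathcal{ELH}$ TBoxes

Existential restrictions on right-hand sides cause two problems for this scheme. The first is that a majority vote need not be expressible succinctly.

**Example 4.** For $i\le m$, let $\mathcal T_i=\{A\sqsubseteq\exists r.\bigsqcap_{j\le m,\,j\ne i}B_j\}$. A majority entails $A\sqsubseteq\exists r.\bigsqcap_{j\in J}B_j$ exactly when $|J|<m/2$. By Lemma 1(c), a TBox with this behaviour needs a separate subconcept for each maximal such $J$. It has exponential size, even with auxiliary names.

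We will therefore learn the successors directly, as a graph with at most $n$ nodes. The committee decides only where this graph is attached. The second problem is that the committee then reacts to the graph.

**Example 5.** Suppose the hypothesis contains $P\sqsubseteq\exists r.P\sqcap\exists s.P$. Consider a member with private names $Q_j$ and the CIs $\top\sqsubseteq Q_0$, $\exists r.Q_j\sqcap\exists s.Q_j\sqsubseteq Q_{j+1}$ for $j<k$, and $Q_k\sqsubseteq A$. It votes for $A$ at every instance of $P$. But every $\Sigma$-concept from which it derives $A$ has at least $2^k$ nodes, so the vote cannot be checked as in Theorem 3.

We will therefore limit what a member can infer from the graph to what it infers from certain small concepts.

The learner begins by asking all RIs over $\Sigma$. Let $\mathcal R$ be the set of confirmed ones, and write $s\le r$ if $s\sqsubseteq r\in\mathcal R$. Every alive candidate entails exactly these RIs over $\Sigma$. In the rest of this section, all concepts are $\mathcal{EL}$ concepts.

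### Observing the Successors

Two confirmed queries $C\sqsubseteq\exists r.K_1$ and $C\sqsubseteq\exists r.K_2$ may be witnessed by different successors. To make a series of answers refer to one successor, the learner keeps everything confirmed so far inside the query.

A *table* consists of tests and probes. The *tests* form a finite set of $\Sigma$-concepts that is closed under subconcepts and contains $\top$ and the concept names in $\Sigma$. A confirmed CI $C\sqsubseteq\exists r.D$ *qualifies as a probe* if the oracle has rejected $C_y\sqsubseteq D$ for every $s$-child $y$ of the root of $C$ with $s\le r$. When a probe enters the table, the root of $D$ is *marked*.

To *perform* a test $K$ at a marked node $v$, the learner asks the probe with $K$ conjoined at $v$. If the answer is yes, the extended CI permanently replaces the probe, and $K$ is added to the set ${\sf row}(v)$. Otherwise nothing changes. Each test is performed once at each marked node. Probes only become stronger, so the subconcept at $v$ implies every member of ${\sf row}(v)$. A test that it already implies always succeeds.

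Some marked nodes are designated as *anchors*. To *complete* the table, the learner repeats the following until nothing changes:

1. Perform all outstanding tests.
2. If the row of some marked node differs from the rows of all anchors, make one such node an anchor.
3. For each anchor $v$ and each $\exists s.K\in{\sf row}(v)$, mark the child of $v$ that this test created.

**Lemma 6.** *Suppose that no test is outstanding, and let $\mathcal S$ be an alive candidate. There is a map $h$ from the marked nodes to ${\sf sub}(\mathcal S)$ such that:*

- *(a) ${\sf row}(v)$ is the set of tests $K$ with $\mathcal S\models h(v)\sqsubseteq K$;*
- *(b) if $v'$ is a marked $s$-child of a marked node $v$, then $\mathcal S\models h(v)\sqsubseteq\exists s.h(v')$;*
- *(c) if $v$ is the root of $D$ in a probe $C\sqsubseteq\exists r.D$, then $C\Rightarrow_{\mathcal S}\exists r.\bigsqcap{\sf row}(v)$.*

**Proof.** Consider a probe $C\sqsubseteq\exists r.D$ in its present form. It is entailed by $\mathcal S$. Since $D$ implies its original form, the second alternative of Lemma 1(b) is excluded. So there is $E\in{\sf sub}(\mathcal S)$ with $\mathcal S\models C\sqsubseteq E$ and $\mathcal S\models E\sqsubseteq\exists r.D$, which gives (c).

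By Lemma 1(c), there is a homomorphism $h$ from $D$ to $\mathcal M_{\mathcal S}$ that sends the root to an $r$-successor of $E$. This gives (b), and it shows that $h(v)$ satisfies all members of ${\sf row}(v)$.

Conversely, let $h(v)$ satisfy a test $K$, and let $C\sqsubseteq\exists r.D^*$ be the query by which $K$ was performed at $v$. The tree $D^*$ consists of a part of $D$ and a copy of $K$ at $v$. The restriction of $h$ to that part therefore extends to $D^*$. Hence $\mathcal S\models C\sqsubseteq\exists r.D^*$. As $\mathcal S$ is alive, the answer was yes. ∎

Distinct anchors keep distinct rows, and $|{\sf sub}(\mathcal S)|\le n$. So there are never more than $n$ anchors. The number of marked nodes is at most the number of probes plus $n$ times the number of tests, and completion terminates.

For a complete table, we use $\kappa,\lambda$ for rows and put $F_\kappa=\bigsqcap\kappa$. Let $\mathcal G$ be the interpretation of $\Sigma$, possibly empty, whose elements are the rows and where

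- $\kappa\in A^{\mathcal G}$ iff $A\in\kappa$;
- $(\kappa,\lambda)\in r^{\mathcal G}$ iff $\kappa$ contains every test $\exists s.K$ with $r\le s$ and $K\in\lambda$.

Clearly $\mathcal G\models\mathcal R$.

**Lemma 7.** *Let the table be complete, $\mathcal S$ alive, and $K$ a test.*

- *(a) If $\mathcal S\models F_\kappa\sqsubseteq K$, then $K\in\kappa$.*
- *(b) If $\mathcal S\models F_\kappa\sqsubseteq\exists r.F_\lambda$, then $(\kappa,\lambda)\in r^{\mathcal G}$.*
- *(c) $\kappa\in K^{\mathcal G}$ iff $K\in\kappa$.*

**Proof.** Point (a) follows from Lemma 6(a), and (b) follows from (a). We prove (c) by induction on $K$. By (a), only the case $K=\exists r.K_1$ needs an argument.

If $\kappa$ has an $r$-successor $\lambda\in K_1^{\mathcal G}$, then $K_1\in\lambda$, and so $K\in\kappa$ by the definition of $r^{\mathcal G}$. Conversely, let $K\in\kappa$. The anchor with row $\kappa$ has a marked $r$-child whose row $\lambda$ contains $K_1$. Lemma 6(a,b) gives $(\kappa,\lambda)\in r^{\mathcal G}$, and $\lambda\in K_1^{\mathcal G}$ by induction. ∎

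Each round extends the table and completes it again. An anchor with row $\kappa$ then has a row $\kappa'\supseteq\kappa$, and $\mathcal G$ becomes $\mathcal G'$. The round is *stable* if no anchor is added and $\kappa\mapsto\kappa'$ is an isomorphism from $\mathcal G$ to $\mathcal G'$. If no anchor is added, labels are preserved and edges can only disappear. There are at most $n^3$ edges, so only $O(n^4)$ rounds are unstable. In a stable round, Lemma 7(c) gives
$$\kappa\in K^{\mathcal G}\iff K\in\kappa'\qquad\text{for every test }K\text{ of the new table.}\tag{1}$$

### The Hypothesis

Take auxiliary names $P_\kappa$ and $N_\kappa$ for each row $\kappa$. A *conclusion* $c$ is a concept name $A\in\Sigma$ or a concept $\exists r.P_\kappa$ with $r\in\Sigma$. Its *reading* $\hat c$ is the $\Sigma$-concept $A$ or $\exists r.F_\kappa$, respectively.

Given a committee $\mathcal T_1,\dots,\mathcal T_m$, the hypothesis $\mathcal H$ consists of the following inclusions. Here $A$ and $r$ range over $\Sigma$, and all $X^i_E$ and $Y^i_c$ are fresh.

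- **(H1)** The non-trivial RIs in $\mathcal R$; the CIs $P_\kappa\sqsubseteq A$ for $\kappa\in A^{\mathcal G}$; and the CIs $P_\kappa\sqsubseteq\exists r.P_\lambda$ for $(\kappa,\lambda)\in r^{\mathcal G}$.
- **(H2)** The CIs $A\sqsubseteq N_\kappa$ for $\kappa\notin A^{\mathcal G}$, and all CIs $\exists r.\bigsqcap\{N_\lambda\mid(\kappa,\lambda)\in r^{\mathcal G}\}\sqsubseteq N_\kappa$.
- **(H3)** For each $i$ and each $C\sqsubseteq X_E$ in $\Pi_{\mathcal T_i}$, the CI
$$C^i\sqcap\bigsqcap\{N_\kappa\mid\mathcal T_i\not\models F_\kappa\sqsubseteq E\}\sqsubseteq X^i_E,$$
where $C^i$ is $C$ with each $X_{E_1}$ replaced by $X^i_{E_1}$.
- **(H4)** For each conclusion $c$, the CIs $X^i_E\sqsubseteq Y^i_c$ with $\mathcal T_i\models E\sqsubseteq\hat c$, and ${\sf Maj}(Y^1_c,\dots,Y^m_c)\sqsubseteq c$.

Induction on a $\Sigma$-concept $K$, using (H1) and (H2) respectively, shows
$$\kappa\in K^{\mathcal G}\ \Longrightarrow\ \mathcal H\models P_\kappa\sqsubseteq K,\qquad\quad \kappa\notin K^{\mathcal G}\ \Longrightarrow\ \mathcal H\models K\sqsubseteq N_\kappa.\tag{2}$$
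Thus $N_\kappa$ says that an element has a property which $\kappa$ lacks. The *guards* $N_\kappa$ in (H3) address Example 5. At an element that has only properties of $\kappa$, a member may infer no more than it infers from $F_\kappa$.

The guards can suppress correct inferences, because $F_\kappa$ describes $\kappa$ only in part. The weights account for this. For an alive candidate $\mathcal S$, with $E$ ranging over ${\sf sub}(\mathcal S)$, put
$$\varphi(\mathcal S)=\bigl|\{(\kappa,E)\mid\mathcal S\models F_\kappa\sqsubseteq E\}\bigr|+\bigl|\{(E,r,\kappa)\mid\mathcal S\not\models E\sqsubseteq\exists r.F_\kappa\}\bigr|\ \le\ n^3 .$$
Its weight is $2^{-\varphi(\mathcal S)}$. All other candidates have weight $0$.

In a stable round each $F_\kappa$ is replaced by the stronger $F_{\kappa'}$, so both sets can only grow. An alive candidate is *hit* in a stable round if it dies or its value of $\varphi$ increases. It then loses at least half of its weight. If an alive $\mathcal S$ is not hit, then for all $E\in{\sf sub}(\mathcal S)$,
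$$\mathcal S\models F_{\kappa'}\sqsubseteq E\ \Longrightarrow\ \mathcal S\models F_\kappa\sqsubseteq E,\tag{3}$$
$$\mathcal S\models E\sqsubseteq\exists r.F_\kappa\ \Longrightarrow\ \mathcal S\models E\sqsubseteq\exists r.F_{\kappa'}.\tag{4}$$
In an unstable round, no candidate counts as hit.

To analyse a negative counterexample $C\sqsubseteq D$, the learner replays the votes on $C$, using readings in place of conclusions. This *expansion* of $C$ assigns a concept $\hat C_x$ to each node $x$, from the leaves upwards:

- Let $U$ be the conjunction of the labels of $x$ and of all $\exists s.\hat C_y$ with $y$ an $s$-child of $x$.
- While some conclusion $c$ not yet drawn at $x$ satisfies $U\Rightarrow_{\mathcal T_i}\hat c$ for more than half of the $i$, *draw* $c$ at $x$: note down the *step* $U\sqsubseteq\hat c$, and replace $U$ by $U\sqcap\hat c$.
- Let $\hat C_x$ be the final $U$.

The expansion uses the table from which $\mathcal H$ was built. For the concepts it produces, a prime denotes the result of replacing every inserted $F_\kappa$ by $F_{\kappa'}$. At most $n^2$ conclusions are drawn at each node. So the steps have total size polynomial in $|C|$, $n$ and the total size of the tests, whatever the committee.

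**Algorithm 1** (learning $\mathcal{ELH}$ TBoxes). Compute $\mathcal R$. Start with the table that has no probes and only the mandatory tests. Then repeat:

1. Choose a committee, build $\mathcal H$ and submit it. If it is accepted, return it.
2. Let $C\sqsubseteq D$ be the counterexample. (It is a CI, as $\mathcal H$ and $\mathcal T$ agree on RIs.)
3. If it is positive, ask $C_x\sqsubseteq K$ for all nodes $x$ of $C$ and all subconcepts $K$ of $D$. Add to the table each of these CIs that qualifies as a probe.
4. Add all subconcepts of $C$ and $D$ to the tests, and complete the table.
5. If the counterexample is negative and the round is stable, ask $U'\sqsubseteq\hat c'$ for every step $U\sqsubseteq\hat c$ in the expansion of $C$.

### Bounding the Number and Size of Queries

We show that most of the committee is hit in every stable round.

**Lemma 8.** *In a stable round with a positive counterexample, more than half of the committee is hit.*

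**Proof.** Suppose not. As $m$ is odd, the set $I$ of indices of members that are not hit has more than $m/2$ elements. We derive $\mathcal H\models C\sqsubseteq D$, which is a contradiction.

*Claim 1. If $i\in I$, $E\in{\sf sub}(\mathcal T_i)$ and $\mathcal T_i\models C_x\sqsubseteq E$, then $\mathcal H\models C_x\sqsubseteq X^i_E$.*

By Lemma 1(a), $\Pi_{\mathcal T_i}$ derives $X_E$ at $x$ in the tree $C_x$. Whenever this derivation adds some $X_{E_1}$ to a node $y$, we have $\mathcal T_i\models C_y\sqsubseteq E_1$. To repeat the derivation with (H3), we need the guards at $y$. Let $\mathcal T_i\not\models F_\kappa\sqsubseteq E_1$. If $\kappa\in C_y^{\mathcal G}$, then $C_y\in\kappa'$ by (1), so $\mathcal T_i\models F_{\kappa'}\sqsubseteq E_1$, contrary to (3). Hence $\kappa\notin C_y^{\mathcal G}$, and (2) gives $\mathcal H\models C_y\sqsubseteq N_\kappa$.

*Claim 2. If $K$ is a subconcept of $D$ and $\mathcal T\models C_x\sqsubseteq K$, then $\mathcal H\models C_x\sqsubseteq K$.*

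We use induction on $K$. The cases of $\top$ and conjunction are trivial. If $K$ is a concept name, then $C_x\sqsubseteq K$ was confirmed in Line 3, so every $\mathcal T_i$ with $i\in I$ entails it. Claim 1 and (H4) apply.

Let $K=\exists r.K_1$. If $x$ has an $s$-child $y$ with $s\le r$ and $\mathcal T\models C_y\sqsubseteq K_1$, we use the induction hypothesis. Otherwise $C_x\sqsubseteq K$ became a probe. No anchor was added, so the row of its marked root is $\kappa'$ for some old row $\kappa$, and $K_1\in\kappa'$. For $i\in I$, Lemma 6(c) gives $C_x\Rightarrow_{\mathcal T_i}\exists r.F_{\kappa'}$, and hence $C_x\Rightarrow_{\mathcal T_i}\exists r.F_\kappa$. By Claim 1 and (H4), $\mathcal H\models C_x\sqsubseteq\exists r.P_\kappa$. By (1) and (2), $\mathcal H\models P_\kappa\sqsubseteq K_1$. This proves Claim 2.

Taking $x$ to be the root and $K=D$ finishes the proof. ∎

**Lemma 9.** *In a stable round with a negative counterexample, more than half of the committee is hit.*

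**Proof.** We turn the expansion of $C$ into a model $\mathcal J$ of $\mathcal H$. Start with the disjoint union of the tree $C$ and $\mathcal G$. Add the label $A$ to $x$ if $A$ is drawn at $x$. Add an $r$-edge from $x$ to $\kappa$ if $\exists r.P_\kappa$ is drawn at $x$. Close the edges under $\mathcal R$. Put $\hat C_\kappa=F_\kappa$, and set
$$P_\kappa^{\mathcal J}=\{\kappa\},\qquad N_\kappa^{\mathcal J}=\Delta^{\mathcal J}\setminus\{\kappa\},$$
$$(X^i_E)^{\mathcal J}=\{d\mid\mathcal T_i\models\hat C_d\sqsubseteq E\},\qquad (Y^i_c)^{\mathcal J}=\{d\mid\hat C_d\Rightarrow_{\mathcal T_i}\hat c\}.$$
The counter $Z_{i,j}$ for $c$ holds where at least $j$ of $Y^1_c,\dots,Y^i_c$ do. For every node $x$, by construction,
$$x\in A^{\mathcal J}\ \Longrightarrow\ \emptyset\models\hat C_x\sqsubseteq A,\qquad (x,d)\in r^{\mathcal J}\ \Longrightarrow\ \mathcal R\models\hat C_x\sqsubseteq\exists r.\hat C_d,\tag{5}$$
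where $A,r\in\Sigma$. The same holds for the primed concepts.

We check that $\mathcal J\models\mathcal H$.

- (H1) holds by construction.
- A CI of (H2) with right-hand side $N_\kappa$ could fail only at $\kappa$. Its left-hand side is false there. For the second kind of CI, this is because no successor $\lambda$ of $\kappa$ satisfies $N_\lambda$.
- (H3) holds at nodes by (5) and the definition of $\Pi_{\mathcal T_i}$. If a row $\kappa$ satisfies all guards of a CI with right-hand side $X^i_E$, then $N_\kappa$ is not among them. So $\mathcal T_i\models F_\kappa\sqsubseteq E$, and $\kappa$ satisfies $X^i_E$.
- The first CIs of (H4) hold by definition. The majority CIs hold at nodes because the expansion draws every conclusion that has a majority. If $c$ has a majority at a row $\kappa$, then some member entails $F_\kappa\sqsubseteq\hat c$. By Lemma 7(a,b), applied at the start of the round, $\kappa$ satisfies $c$.

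The root satisfies $C$, and $\mathcal H\models C\sqsubseteq D$, so the root satisfies $D$. For every subconcept $K$ of $D$, we have that $d\in K^{\mathcal J}$ implies $\mathcal R\models\hat C'_d\sqsubseteq K$. For rows this is (1), and for nodes it follows by induction on $K$ from the primed form of (5). In particular, $\mathcal R\models\hat C'_{\rm root}\sqsubseteq D$.

If all queries in Line 5 were confirmed, induction from the leaves would give $\mathcal T\models C_x\sqsubseteq\hat C'_x$ for all $x$. Then $\mathcal T\models C\sqsubseteq D$, which is false. So some query $U'\sqsubseteq\hat c'$ is rejected.

For more than half of the $i$, there is $E\in{\sf sub}(\mathcal T_i)$ such that $\mathcal T_i$ entails $U\sqsubseteq E$ and $E\sqsubseteq\hat c$. Suppose that such a member is not hit. It entails $U'\sqsubseteq E$, as $U'$ implies $U$, and it entails $E\sqsubseteq\hat c'$ by (4). So it entails a rejected query and dies, a contradiction. ∎

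We can now prove the main result of this section.

**Theorem 10.** *$\mathcal{ELH}$ TBoxes and $\mathcal{EL}$ TBoxes are polynomial query learnable with auxiliary names. The number of equivalence queries is polynomial in $|\mathcal T|+|\Sigma|$ alone. If $\mathcal T$ has no private symbols, the learner can return a TBox over $\Sigma$ that is logically equivalent to $\mathcal T$.*

**Proof.** Consider a sequence of consecutive stable rounds. The total weight is at most $2^{n^2}$ and never increases. It is at least $2^{-n^3}$, because the target stays alive. By Lemmas 8 and 9 and by (∗), each regular round multiplies it by at most $7/8$. So the sequence contains $O(n^3)$ regular rounds. With $O(n^4)$ unstable rounds and at most $n^2$ irregular ones, there are $O(n^7)$ rounds in all.

Each round adds at most $L$ tests and $L^2$ probes, each of initial size $O(L)$. Hence the number of marked nodes is polynomial in $n$ and $L$. A probe grows only by one copy of each test at each marked node. So all membership queries together have polynomial size, independently of the committees, as the scheme of Section 3 requires. Consequently $m$ and $|\mathcal H|$ are polynomial too. If $\mathcal T$ is in $\mathcal{EL}$, then $\mathcal R$ is trivial, need not be asked, and $\mathcal H$ is in $\mathcal{EL}$.

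Suppose finally that $\mathcal T$ has no private symbols and that $\mathcal H$ has been accepted. For $k=1,2,4,\dots$, the learner computes the examples of size at most $k$ that $\mathcal H$ entails. If they are equivalent to a TBox over $\Sigma$ of size at most $k$, it submits that TBox. This succeeds at the latest when $k\ge|\mathcal T|$. ∎

The last step applies equally to Theorem 3.

The hypotheses grow with the counterexamples, as the definition allows, but the algorithm does not depend on being given long ones. Suppose the oracle returns a counterexample of size at most $L_0$ whenever one exists. Then queries of total size polynomial in $|\mathcal T|+|\Sigma|+L_0$ lead to a hypothesis that is correct on all examples of size at most $L_0$. For $L_0\ge|\mathcal T|$, this determines a target without private symbols.

## 5. Limits of Learning with Auxiliary Names

We show that Theorems 3 and 10 do not extend to $\mathcal{ELI}$, and then turn to running time. Both proofs first construct targets with private concept names and then remove those names. For the removal we generalise a device of Konev et al., who hide a marked path in a full binary tree.

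Let $\mathcal T$ be an $\mathcal{ELI}$ TBox whose private symbols form a set $\Gamma$ of concept names. Take new symbols $r_0,r_1,M$, and put
$$\Sigma^+=\Sigma\cup\{r_0,r_1,M\},\qquad\mathcal T^+=\mathcal T\cup\{\top\sqsubseteq\exists r_0.\top\sqcap\exists r_1.\top\}.$$
For an injective map $\pi:\Gamma\to\{r_0,r_1\}^k$, let $\mathcal T^\pi$ result from $\mathcal T^+$ by replacing each $P\in\Gamma$ with $\exists\pi(P).M$. Here $\exists s_1\cdots s_k.M$ stands for $\exists s_1.\cdots\exists s_k.M$. Then $\mathcal T^\pi$ is a TBox over $\Sigma^+$. The following lemma is proved in the appendix.

**Lemma 11.** *Let $\alpha$ be a CI over $\Sigma^+$, and let $\pi$ be uniformly random. The probability that exactly one of $\mathcal T^+$ and $\mathcal T^\pi$ entails $\alpha$ is at most $|\Gamma||\alpha|^2/2^k$.*

The idea of the lower bound is as follows. A hypothesis has only as many ways of creating a successor as it has existential restrictions. If one restriction serves two sets of labels, then it also serves their union. A correct hypothesis must therefore colour a conflict graph properly. Our targets will use colourings that appear proper to the learner, on a graph that has no proper colouring with polynomially many colours.

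The graph comes from the following result, which rests on the method of Croot, Lev and Pach (2017).

**Theorem 12** (Green, 2017, Theorem 1.3). *Let $0<a\le d$, and let $\Phi:\mathbb F_q^a\to\mathbb F_q^d$ have coordinates that are polynomials of total degree at most $t$. Suppose that $|\Phi^{-1}(0)|$ is coprime to $q$. If $I\subseteq\mathbb F_q^d$ and $I-I$ meets the image of $\Phi$ only in $0$, then $|I|\le2q^de^{-a^2/(2dt^2)}$.*

Fix an integer $\delta\ge1$, and put $\nu=2\delta+1$ and $t=\binom{\nu}{\delta+1}$. Let $q$ be a prime that is sufficiently large in terms of $\delta$, and put $u=\lceil\log^2q\rceil$. We use two spaces of polynomials over $\mathbb F_q$:

- $V_0$ consists of those in $\delta+1$ variables with degree less than $u$ in each;
- $V$ consists of those in $x_1,\dots,x_\nu$ with degree less than $tu$ in each.

Let ${\rm Nm}$ be the norm form of $\mathbb F_{q^t}$ over $\mathbb F_q$. It is a homogeneous polynomial of degree $t$ in $t$ variables whose only zero in $\mathbb F_q^t$ is $0$. Let $\bar x_1,\dots,\bar x_t$ be the subsequences of $(x_1,\dots,x_\nu)$ of length $\delta+1$. Define $\Phi:V_0\to V$ by
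$$\Phi(p)={\rm Nm}\bigl(p(\bar x_1),\dots,p(\bar x_t)\bigr).$$
The graph $G$ has vertex set $V$ and the edges $\{f,f+\Phi(p)\}$ with $p\ne0$. Each point $\sigma\in\mathbb F_q^\nu$ colours the vertex $f$ with $f(\sigma)\in\mathbb F_q$.

**Lemma 13.**

- *(a) For every edge $\{f,g\}$, a uniformly random $\sigma$ satisfies $f(\sigma)=g(\sigma)$ with probability at most $q^{-\delta}$.*
- *(b) $G$ has no proper colouring with $q^\delta$ colours.*

**Proof.** (a) Let $p\ne0$. Read $\sigma_1,\dots,\sigma_\nu$ in order, maintaining a non-zero polynomial that is initially $p$. As long as a variable remains, substitute the current $\sigma_j$ for the first remaining variable, unless this would give the zero polynomial. In that case *skip* $\sigma_j$.

Whatever was read before, fewer than $u$ values cause a skip. So more than $\delta$ skips occur with probability at most $\binom{\nu}{\delta+1}(u/q)^{\delta+1}\le q^{-\delta}$. If there are at most $\delta$ skips, all $\delta+1$ variables are substituted. Then $p$ is non-zero on a subsequence of $\sigma$, and so $\Phi(p)(\sigma)\ne0$.

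(b) By the proof of (a), $\Phi^{-1}(0)=\{0\}$. The coefficients of $\Phi(p)$ are polynomials of degree at most $t$ in the coefficients of $p$. Apply Theorem 12 with $a=u^{\delta+1}$ and $d=(tu)^\nu$, so that $a^2/d=u/t^\nu$. An independent set contains at most a fraction $2e^{-u/(2t^{\nu+2})}$ of the vertices. For large $q$, this is less than $q^{-\delta}$. ∎

Encode the vertices $f$ as bit strings $f_1\dots f_\ell$, where $\ell$ is polylogarithmic in $q$. Put
$$\Omega=(\{1,\dots,\ell\}\times\{0,1\})^2,\qquad S_f=\{(i,f_i,j,f_j)\mid i,j\le\ell\}.$$
If $h$ differs from $f$ at $i$ and from $g$ at $j$, then $(i,h_i,j,h_j)\notin S_f\cup S_g$. Hence
$$S_h\subseteq S_f\cup S_g\ \Longrightarrow\ h\in\{f,g\}.\tag{6}$$
Call $\Lambda\subseteq\Omega$ *legal* if $\Lambda\subseteq S_f\cup S_g$ for some edge $\{f,g\}$. For $j\in\mathbb F_q$, define
$${\sf out}^\sigma_j(\Lambda)=\begin{cases}\bigcup\{S_f\mid S_f\subseteq\Lambda,\ f(\sigma)=j\}&\text{if }\Lambda\text{ is legal,}\\ \Omega&\text{otherwise.}\end{cases}$$
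Let $\Sigma$ consist of a role name $s$, a concept name $B$, and concept names $A_e,A'_e$ for $e\in\Omega$. The next lemma, proved in the appendix, shows that a small TBox computes these sets.

**Lemma 14.** *For each $\sigma$ there is an $\mathcal{ELI}$ TBox $\mathcal T_\sigma$ of size at most $q^2$ whose private symbols are concept names, which contains $B\sqsubseteq\exists s.P_0$ for a private name $P_0$, and which has the following property. For every $\Sigma^+$-concept $C$, the $\Sigma^+$-reduct of $\mathcal I_{C,\mathcal T_\sigma^+}$ is obtained from the tree $C$ in two steps.*

1. *Consider each node labelled $B$, and let $\Lambda$ be the set of $e$ with $A_e$ in its label. For each $j\in\mathbb F_q$, the node receives an $s$-successor with label $\{A'_e\mid e\in{\sf out}^\sigma_j(\Lambda)\}$. It also receives an unlabelled tree whose shape does not depend on $\sigma$.*
2. *Every element receives an infinite unlabelled binary tree of $r_0$- and $r_1$-edges.*

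We now show how the oracle can answer queries while revealing almost nothing about $\sigma$. We begin with membership queries.

**Lemma 15.** *For every CI $\alpha$ over $\Sigma^+$, one of the answers yes and no is correct for $\mathcal T^+_\sigma$ for all but a fraction $|\alpha|q^{-\delta}$ of the points $\sigma$.*

**Proof.** Consider a node labelled $B$ in the left-hand side of $\alpha$, with its set $\Lambda$. If $\Lambda$ is not legal, all $q$ successors carry every $A'_e$. If it is legal, then by (6) it contains $S_f$ for at most two vertices $f$, and two such vertices are adjacent. Unless they have the same colour, there is one successor for each such $S_f$, and the remaining successors are unlabelled.

By Lemma 13(a), the exception occurs at some node for at most a fraction $|\alpha|q^{-\delta}$ of the points. For all other points, the $\Sigma^+$-reducts of the canonical models are isomorphic. ∎

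The counterexamples will have the form
$$\alpha(\Lambda):\qquad B\sqcap\bigsqcap_{e\in\Lambda}A_e\ \sqsubseteq\ \exists s.\bigsqcap_{e\in\Lambda}A'_e .$$
By Lemma 14 and (6), every $\mathcal T^+_\sigma$ entails every $\alpha(S_f)$. For an edge $\{f,g\}$, it entails $\alpha(S_f\cup S_g)$ only if $f(\sigma)=g(\sigma)$.

**Lemma 16.** *Let $\mathcal H$ be an $\mathcal{ELIH}$ TBox in any signature with $|\mathcal H|\le q^\delta$. If $\mathcal H$ entails $\alpha(S_f)$ for all $f\in V$, then it entails $\alpha(S_f\cup S_g)$ for some edge $\{f,g\}$.*

**Proof.** The left-hand side of $\alpha(S_f)$ is a single node. In its canonical model with $\mathcal H$, the right-hand side is therefore witnessed by a child of the root, created by some occurrence of an existential restriction in $\mathcal H$. Colour $f$ with such an occurrence. By Lemma 13(b), the ends of some edge $\{f,g\}$ receive the same colour.

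The canonical model for the left-hand side of $\alpha(S_f\cup S_g)$ contains the canonical models for $f$ and for $g$, and the two witnesses have the same name. That element satisfies $A'_e$ for all $e\in S_f\cup S_g$. ∎

**Theorem 17.** *Neither $\mathcal{ELI}$ TBoxes nor $\mathcal{ELIH}$ TBoxes are polynomial query learnable with auxiliary names. This holds for $\mathcal{ELI}$ targets without private symbols, even if hypotheses are $\mathcal{ELIH}$ TBoxes with auxiliary concept and role names.*

**Proof.** Suppose that a learner obeys a polynomial bound $p$, which we may take to be monotone. Choose $\delta$ with $p(q^4,q)\le q^{\delta-1}$ for all $q\ge2$, and let $q$ be a large prime. The targets are the TBoxes $\mathcal T^\pi_\sigma$ with $k=q$, over the signature $\Sigma^+$. We have $|\mathcal T^\pi_\sigma|+|\Sigma^+|\le q^4$ and $|\alpha(\Lambda)|\le q$.

Run the learner against the following oracle. Queries about CIs receive the answer from Lemma 15. Queries about RIs have the same answer for all targets. A hypothesis receives some $\alpha(S_f)$ that it does not entail, if there is one, and otherwise the CI from Lemma 16. Stop when the learner halts or is about to exceed total query size $q^{\delta-1}$. This run does not depend on $\sigma$ or $\pi$.

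Now choose $\sigma$ and $\pi$ at random. By Lemmas 13(a) and 15, the probability that some response is illegitimate for $\mathcal T_\sigma^+$ is at most $q^{\delta-1}q^{-\delta}=1/q$. By Lemma 11, the probability that $\mathcal T^\pi_\sigma$ and $\mathcal T^+_\sigma$ disagree on some query or counterexample is at most $q^{O(\delta)}2^{-q}$. So with probability more than $1/2$, the run is legitimate for $\mathcal T^\pi_\sigma$.

The learner therefore cannot exceed its bound. It halts, and its output is correct for more than half of the targets. Fix one of them, say $\mathcal T^{\pi_0}_{\sigma_0}$. It entails $B\sqsubseteq\exists s.\exists\pi_0(P_0).M$, so more than half of the targets do. But no $\mathcal T^+_\sigma$ entails this CI, since $M$ does not occur in $\mathcal T^+_\sigma$. This contradicts Lemma 11. ∎

In Algorithm 1, only the searches through the candidates take more than polynomial time. We end by showing that some expensive step is unavoidable under the standard cryptographic assumption.

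**Theorem 18.** *If one-way functions exist, then $\mathcal{EL}$ TBoxes without private symbols are not polynomial time learnable with auxiliary names. The same holds for every format of hypotheses in which examples can be evaluated in polynomial time.*

**Proof.** The assumption yields pseudorandom functions $f_z:\{0,1\}^k\to\{0,1\}$ with keys $z\in\{0,1\}^k$ (Goldreich et al., 1986; Håstad et al., 1999). These have circuits of polynomial size, and no probabilistic polynomial time oracle algorithm distinguishes a random $f_z$ from a uniformly random function with constant advantage.

Let $\Sigma$ consist of $O$ and of $A_{i,0},A_{i,1}$ for $i\le k$. Write the circuit for $f_z$ as a monotone circuit over the literals $A_{i,b}$. With private names for the gates, we obtain a role-free TBox $\mathcal T_z$ of polynomial size that derives $O$ at a node in exactly two cases:

- the label contains both $A_{i,0}$ and $A_{i,1}$ for some $i$;
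- the label contains exactly the literals of a string $x$ with $f_z(x)=1$.

Given oracle access to $f_z$, one can decide $\mathcal T^+_z\models C\sqsubseteq D$ in polynomial time. Add $O$ to the appropriate nodes of $C$, add one unlabelled element that is an $r_0$- and $r_1$-successor of all elements including itself, and evaluate $D$. The CI $\gamma_x=\bigsqcap_iA_{i,x_i}\sqsubseteq O$ is entailed iff $f_z(x)=1$.

Suppose there is a polynomial time learner. Given an oracle $f$, run the learner for the time it is allowed on the targets $\mathcal T^\pi_z$ with counterexamples $\gamma_x$. Answer membership queries by the procedure above, using $f$. Whenever the learner submits or outputs a hypothesis, compare it with $f$ on $\gamma_x$ for $k$ fresh random strings $x$. Accept if there is no disagreement. Otherwise return a disagreeing $\gamma_x$. Reject if the run ends without acceptance.

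If $f$ is uniformly random, we accept with probability at most $k^{O(1)}2^{-k}$. If $f=f_z$ and $k$ is large, then by Lemma 11 every possible run is legitimate for some $\mathcal T^\pi_z$. The learner must therefore produce a correct hypothesis in time unless we have already accepted. So we always accept, which contradicts pseudorandomness. ∎

## 6. Related Work

**Exact Learning of Ontologies.** The closest work is that of Konev et al. (2018), from which we take the protocol, the complexity measures and the idea of hidden paths. Their lower bound for $\mathcal{EL}$ concerns logical equivalence and is not contradicted by Theorem 10. Their algorithms also have a property that ours lack: every hypothesis is entailed by the target, so negative counterexamples never arise.

The lower bound persists when examples are certain answers over data (Konev et al., 2016). Duarte et al. (2018) learn $\mathcal{EL}$ terminologies with a bound that is exponential in general. Ozaki et al. (2020) learn $\mathcal{ELH}$ terminologies in polynomial time when only the answers over one fixed ABox have to be preserved. Theorem 10 covers all $\mathcal{ELH}$ TBoxes and preserves all inclusions over $\Sigma$. Ozaki (2020) surveys the area.

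Funk et al. (2021) prove a lower bound for learning concepts under a known $\mathcal{ELI}$ ontology, with conjunctive queries as hypotheses. Funk et al. (2026) study when ontologies are characterised by finitely many interpretations. Our acceptance criterion is $\Sigma$-inseparability in the sense of Lutz and Wolter (2010).

**Majority Votes.** Voting among the remaining candidates is the halving algorithm (see Angluin, 1988). The weighted form is due to Littlestone and Warmuth (1994). Bshouty et al. (1996) learn circuits by voting on a small sample, and Section 3 adapts their method directly. Example 4 and Theorem 17 show that it does not by itself extend to logics that create new elements.

**Automata Learning.** Our table is modelled on that of Angluin (1987). Adding all subconcepts of a counterexample corresponds to the variant of Maler and Pnueli (1995), and $\mathcal G$ is a largest filtration in the sense of modal logic. Komuravelli et al. (2012) learn nondeterministic systems up to simulation from tree-shaped counterexamples.

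**Lower Bound Techniques.** The use of cryptography against learners with membership queries is classical (Goldreich et al., 1986; Angluin and Kharitonov, 1995). The specific step in Theorem 18 is Lemma 11, which conceals a circuit although every symbol is known to the learner. Graphs on low-degree polynomials, coloured by evaluation at a point, are familiar from the short code of Barak et al. (2015). The bound on independent sets that we use is Green's. Our part is the map $\Phi$ and its application to learning.

## 7. Conclusion

When the learner may introduce concept names, the cores of all three OWL 2 profiles are polynomial query learnable, while their common extension $\mathcal{ELIH}$ is not. For $\mathcal{EL}$, the remaining obstacle is the computation that the learner must do between its queries.

Several questions remain. We do not know whether Theorem 10 extends to the role chains and nominals of full OWL 2 EL. The bound in Theorem 17 is superpolynomial, and an exponential one would need better graphs than those of Lemma 13. Finally, Lemma 16 uses the fact that an $\mathcal{ELIH}$ hypothesis creates few successors for each element. Hypotheses with role chains are not limited in this way, and it is open whether they make $\mathcal{ELI}$ polynomial query learnable.

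## Appendix A. Proofs for Section 5

**Proof of Lemma 11.** Let $\alpha$ be $C\sqsubseteq D$. Every model of $\mathcal T^\pi$ becomes a model of $\mathcal T^+$ when each $P\in\Gamma$ is interpreted as $\exists\pi(P).M$. So $\mathcal T^+\models\alpha$ implies $\mathcal T^\pi\models\alpha$.

Assume $\mathcal T^+\not\models\alpha$. For each ordered pair of nodes in $C$ or in $D$, read the roles along the path between them, and cancel adjacent mutually inverse roles exhaustively. This gives at most $|\alpha|^2$ words. With probability at least $1-|\Gamma||\alpha|^2/2^k$, none of them is a value of $\pi$. We show that $\mathcal T^\pi\not\models\alpha$ in this case.

Let $\mathcal I=\mathcal I_{C,\mathcal T^+}$. It is a tree with one role on each edge, and $M$ holds only at nodes of $C$. Every element has its *own* $r_0$- and $r_1$-successor, created by the additional CI. For each $P\in\Gamma$ and $d\in P^{\mathcal I}$, follow own successors from $d$ along $\pi(P)$, and add $M$ to the element reached. Call the result $\mathcal I'$.

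An own successor has exactly one incoming edge labelled $r_0$ or $r_1$. So a path labelled $\pi(P)$ that ends in a new instance of $M$ is the path along which this instance was added. As $\pi$ is injective, it starts in $P^{\mathcal I}$. A path labelled $\pi(P)$ that ends in a node of $C$ lies within $C$, and this is excluded. Hence $(\exists\pi(P).M)^{\mathcal I'}=P^{\mathcal I}$. Since $M$ does not occur in $\mathcal T^+$, it follows that $\mathcal I'\models\mathcal T^\pi$.

The root of $\mathcal I'$ satisfies $C$. Suppose it also satisfies $D$. It does not do so in $\mathcal I$, so the homomorphism sends some node $y$ of $D$ to a new instance $e$ of $M$. Say that $e$ was reached from $d$ along $\pi(P)$. The path in $D$ from the root to $y$ is mapped to a walk that passes through $d$. In a tree, the part of this walk from $d$ to $e$ cancels to the direct path. So some path in $D$ cancels to $\pi(P)$, which is excluded. ∎

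**Proof of Lemma 14.** We have $e\in{\sf out}^\sigma_j(\Lambda)$ iff there is a string $h$ such that, for all strings $f$ and $p$, at least one of the following holds:

- $h\in V$, $h(\sigma)=j$, $e\in S_h$ and $S_h\subseteq\Lambda$;
- if $f\in V$ and $0\ne p\in V_0$, then $\Lambda\not\subseteq S_f\cup S_{f+\Phi(p)}$.

The quantifiers range over $N$ bits in total, where $N$ is polylogarithmic in $q$. The condition under the quantifiers is computed by a circuit $\psi_{j,e}$ of polylogarithmic size, since $\delta$ and $t$ are constants. The statements "$e'\in\Lambda$" occur in it only positively. So we may assume that $\psi_{j,e}$ has only AND and OR gates, and that its inputs are these statements and the literals of the quantified bits.

We use private names $L_0,\dots,L_N$ for levels, $Q_{i,b}$ for literals, $I_e$ for the statements "$e\in\Lambda$", and $R^i_{j,e}$ for results. There are also private names $P_j$ and one for each gate. With $i$ ranging over $1,\dots,N$, the TBox $\mathcal T_\sigma$ consists of:

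1. $B\sqsubseteq L_0$ and $A_e\sqsubseteq I_e$;
2. $L_{i-1}\sqsubseteq\exists s.(L_i\sqcap Q_{i,0})\sqcap\exists s.(L_i\sqcap Q_{i,1})$;
3. $L_i\sqcap\exists s^-.Z\sqsubseteq Z$, for every name $Z$ of the form $I_e$ or $Q_{i',b}$;
4. the CIs that evaluate the gates, and $L_N\sqcap Z\sqsubseteq R^N_{j,e}$ for the output gate $Z$ of $\psi_{j,e}$;
5. $\exists s.R^i_{j,e}\sqsubseteq R^{i-1}_{j,e}$, if bit $i$ is existentially quantified;
6. $\exists s.(R^i_{j,e}\sqcap Q_{i,0})\sqcap\exists s.(R^i_{j,e}\sqcap Q_{i,1})\sqsubseteq R^{i-1}_{j,e}$, if bit $i$ is universally quantified;
7. $B\sqsubseteq\exists s.P_j$ and $P_j\sqcap\exists s^-.R^0_{j,e}\sqsubseteq A'_e$.

Its size is $q$ times a polylogarithmic factor, and hence at most $q^2$ for large $q$.

Consider the canonical model of a $\Sigma^+$-concept $C$ with $\mathcal T^+_\sigma$. No CI derives $B$ or any $A_e$, and $C$ contains no private names. So the names $L_i$ with $i\ge1$, $Q_{i,b}$ and $P_j$ hold only at elements created by Points 2 and 7. Each such element has exactly one $s$-predecessor, namely its parent.

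Below a node labelled $B$ there is therefore a binary tree of depth $N$ with only private labels. Each leaf carries the literals of one assignment and exactly the names $I_e$ with $e\in\Lambda$. By downward induction on $i$, the name $R^i_{j,e}$ holds only at level $i$, and it holds there iff the formula is true with its first $i$ bits fixed accordingly. Thus $R^0_{j,e}$ holds at the node iff $e\in{\sf out}^\sigma_j(\Lambda)$, and Point 7 creates the successors described in the lemma. The only other elements come from the additional CI of $\mathcal T_\sigma^+$, and they carry no name from $\Sigma^+$. ∎
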